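# Closed-Loop Error Bounds for Student-t Process Regression and Their Dependence on Kernel Smoothness

Claude

*Autonomous unpublished manuscript*

***Abstract*— Controllers based on Student-t Process Regression (TPR) are certified with error bounds that hold on the whole domain, although the model only needs to be accurate at the $H$ points that the system visits. These points depend on the unknown function, so pointwise intervals do not apply to them. We determine the order of the multiple of the posterior standard deviation that is needed along a trajectory, in the worst case over causal controllers and datasets of size at most $n$. The model is well specified on a cube, and the dimension, the noise level and a sufficiently small failure probability are fixed. For Matérn kernels of non-integer smoothness, the squared multiplier is of order $\min\{\log H,\log n\}$. For integer smoothness in dimension at least two it is of order $\min\{H,\log n\}$, and for the squared exponential kernel it is of order $\min\{H,\log\log n\}$. Thus, up to constants, a union bound over time steps is correct for every dataset at smoothness $3/2$ and $5/2$, whereas at smoothness $2$ a loop can do as badly as a search of exponentially many points.**

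## I. Introduction

Learning-based controllers surround a learned model with a band whose width is a multiple of the posterior standard deviation, and propagate this band over a horizon [1]. The multiplier decides how much the constraints must be tightened.

Papadimitriou and Sojoudi [2] develop this approach for the Student-t processes of [3]. Their multiplier is the cube root of a quantity proportional to a covering number of the domain, and their simulations replace it by $2$. For Gaussian Process Regression (GPR), the dependence on the covering number is logarithmic [4]. Zheng [5] recently found the optimal worst-case order of a uniform multiplier: $\sqrt{\log n}$ for every Matérn kernel and $\sqrt{\log\log n}$ for the Squared Exponential (SE) kernel.

Further improvement must therefore use the fact that a trajectory visits few points. The dependence between successive evaluations along a trajectory is studied in [6], and multi-step probability bounds are given in [7]. Bounds on the largest value that adaptive queries can find appear in [8], for a process that is not standardized by its posterior deviation. The lower bounds of [9], [10] concern frequentist intervals when the training data are collected adaptively. To our knowledge, the optimal multiplier along a trajectory has not been determined.

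Our contributions are as follows. *1)* For Matérn kernels of non-integer smoothness, we prove a bound of order $\sqrt{\log H}$ that does not depend on the data, the noise level or the domain. *2)* For integer smoothness and $d\ge2$, we construct datasets on which $O(\log n)$ steps force the order of the uniform multiplier. *3)* For the SE kernel, we show that $O(\log\log n)$ steps do so, and that an elementary chi-square bound is optimal up to one degree of freedom. The last two results strengthen the lower bounds of [5], since the large error is actually reached by a short trajectory.

Several ideas are borrowed. The use of Taylor polynomials at finitely many critical scales, with priority given to small balls, is inspired by Sobolev extension theory [11]. The first construction resembles greedy search in a branching random walk [12]. The second combines the polynomial limit of flat kernels [13] with a device from adaptive data analysis, in which a last query is aligned with the previous answers [14].

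Notation: We write $A\asymp B$ if $A/B$ lies between two positive constants. The constants $c,C$ may change between lines. The Euclidean norm is $\|\cdot\|_2$, and $W^s$ is the $L^2$-Sobolev space of order $s$.

## II. Problem Formulation

We consider systems of the form
$$\mathbf x_{t+1}=\mathbf h(\mathbf x_t,\mathbf u_t)+\mathbf g(\mathbf z_t),\tag{1}$$
where $\mathbf h$ is known and $\mathbf z_t\in D=[0,1]^d$ collects the state and input coordinates on which the unknown $\mathbf g$ depends. Until Section VII, the unknown function is a scalar $g$. It is estimated once from $n\ge1$ noisy values $\mathbf y$ at sites $\bar{\mathbf z}_1,\dots,\bar{\mathbf z}_n\in D$, which may repeat. All probabilities refer to the resulting posterior.

Definition 2.1: A *loop* of horizon $H$ is a sequence $\mathbf z_1,\dots,\mathbf z_H$ in which $\mathbf z_t$ is a measurable function of the data, of a random seed independent of $g$, and of $g(\mathbf z_1),\dots,g(\mathbf z_{t-1})$.

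Every causal controller applied to (1) generates a loop. Conversely, every loop is generated by a dynamic controller for the plant $x_{t+1}=g(\mathbf u_t)$. Our lower bounds refer to this plant.

We normalize $k(\mathbf z,\mathbf z)=1$. The SE kernel is $\exp(-\|\mathbf z-\mathbf z'\|_2^2/2l^2)$. The Matérn kernel of smoothness $\alpha>0$ has spectral density proportional to $(2\alpha/l^2+\|\omega\|_2^2)^{-\alpha-d/2}$. Its reproducing kernel norm $\|\cdot\|_k$ is equivalent to the norm of $W^{s}(\mathbb R^d)$ with $s=\alpha+d/2$.

## III. Model Estimation

### A. Student-t Process Regression

Let $\nu>2$ be the prior degrees of freedom and $\sigma^2>0$ the noise variance. Let $\mu_n$ and $k_n$ be the GPR posterior mean and covariance, and put $\bar\sigma_n^2(\mathbf z)=k_n(\mathbf z,\mathbf z)$. The TPR posterior [3] can be written as
$$g=\mu_n+\sqrt{\phi_nS}\,G,\qquad \phi_n=\frac{\nu-2+\mathbf y^T(\mathbf K+\sigma^2\mathbb I_n)^{-1}\mathbf y}{\nu+n-2},$$
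where $G\sim\mathcal{GP}(0,k_n)$ and $S\sim(\nu+n-2)/\chi^2_{\nu+n}$ are independent. The term $\sigma^2\mathbb I_n$ belongs to the exact posterior, although it is absent from [2, (6c)]. The posterior variance is $\sigma_n^2=\phi_n\bar\sigma_n^2$. We have $\mathbb ES=1$, and $\mathbb E\sqrt S\ge c$ because $\nu+n>3$. All our results also hold for GPR, where $S=\phi_n=1$.

With $X=G/\bar\sigma_n$, the standardized errors along a loop are
$$T_t=\frac{g(\mathbf z_t)-\mu_n(\mathbf z_t)}{\sigma_n(\mathbf z_t)}=\sqrt S\,X(\mathbf z_t),\qquad M_H=\max_{t\le H}|T_t|.$$

The kernel $k_n$ reproduces the Hilbert space $\mathcal H_n$ with norm
$$\|f\|_n^2=\|f\|_k^2+\sigma^{-2}\sum_{i}f(\bar{\mathbf z}_i)^2 .$$
Hence, for a bounded linear functional $\lambda$ and a finite set $Q$,
$$\operatorname{Var}(\lambda(G)\mid G|_Q)=\sup\{\lambda(f)^2:\|f\|_n\le1,\ f|_Q=0\}.\tag{2}$$
In particular, this is at most the variance of $\lambda$ under $\mathcal{GP}(0,k)$, which we call its prior variance.

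### B. Innovations Along a Loop

The following is the usual sequential representation of a trajectory (see [6]).

Lemma 3.1: For every loop there are independent standard normal variables $\zeta_1,\dots,\zeta_H$, independent of $S$ and the seed, and orthogonal functions $e_1,\dots,e_H\in\mathcal H_n$ of norm $0$ or $1$, with the following properties. Each $e_t$ is determined by $S$, the seed and $\zeta_1,\dots,\zeta_{t-1}$. The function $f_H=\sum_{t\le H}\zeta_te_t$ agrees with $G$ at $\mathbf z_1,\dots,\mathbf z_H$. Consequently,
$$M_H\le R_H,\qquad\text{where } R_j:=\sqrt{S(\zeta_1^2+\dots+\zeta_j^2)}.\tag{3}$$

Proof: Condition on $S$ and the seed, and apply Gram–Schmidt to the functions $k_n(\mathbf z_t,\cdot)$. Given the past, $G(\mathbf z_t)$ is normal with mean $f_{t-1}(\mathbf z_t)$ and standard deviation $e_t(\mathbf z_t)$. Let $\zeta_t$ be its standardization, or a fresh normal variable if $e_t=0$. Since $e_j(\mathbf z_t)=0$ for $j>t$, we get $f_H(\mathbf z_t)=G(\mathbf z_t)$. Finally, $|f_H(\mathbf z)|\le\bar\sigma_n(\mathbf z)\|f_H\|_n$. ∎

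## IV. The Optimal Closed-Loop Multiplier

If the visited points did not depend on $g$, a union bound would give $\mathbb EM_H\le C\sqrt{\log 2H}$. For a general loop, (3) gives $\sqrt H$. The main theorem says which of the two is correct. Let $\mathcal M(H,n)$ be the supremum of $\mathbb EM_H$ over all datasets of size at most $n$ and all loops in $D$.

Theorem 4.1: Fix $d$, the kernel and $\sigma>0$. Uniformly in $\nu>2$, $H\ge2$ and $n\ge3$,
$$\mathcal M(H,n)^2\asymp\begin{cases}\min\{\log H,\ \log n\},&\text{Matérn},\ \alpha\notin\mathbb N,\\ \min\{H,\ \log n\},&\text{Matérn},\ \alpha\in\mathbb N,\ d\ge2,\\ \min\{H,\ \log\log n\},&\text{SE}.\end{cases}$$
Moreover, there is $\delta_0>0$, depending on $d$, $k$ and $\sigma$, with the following property. For each fixed $\delta\in(0,\delta_0]$, the smallest $b$ such that $\mathbb P(M_H>b)\le\delta$ for all these datasets and loops has the same order as $\mathcal M(H,n)$.

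Section V proves the new upper bound. Section VI proves the lower bounds and completes the proof.

## V. Theoretical Analysis

In this section the kernel is Matérn with $\alpha\notin\mathbb N$. Unless stated otherwise, constants depend only on $k$ and $d$.

Theorem 5.1: For every $\sigma>0$, every dataset and every loop, with points anywhere in $\mathbb R^d$, we have $\mathbb EM_H^2\le C\log 2H$ and, for all $b>0$,
$$\mathbb P(M_H>b)\le3H\Big(1+\frac{b^2}{C(\nu+n-2)}\Big)^{-(\nu+n)/2}.$$

The proof rests on two lemmas. Call a countable family $\mathcal B$ of linear functionals *Bessel* if $\sum_{\lambda\in\mathcal B}\lambda(f)^2\le\|f\|_n^2$ on $\mathcal H_n$, and write $\|f\|_{\mathcal B}=\sup_{\lambda\in\mathcal B}|\lambda(f)|$.

Lemma 5.2: For every Bessel family, every loop and every $\theta>0$,
$$\mathbb P(\|f_H\|_{\mathcal B}>\theta\mid S)\le3He^{-\theta^2/4}.$$

Proof: Condition on $S$. The claim is trivial for $\theta<2$, so let $\theta\ge2$. Put $V_\lambda=\sum_t\lambda(e_t)^2$. Orthogonality gives $V_\lambda\le1$, and the Bessel property gives $\sum_\lambda V_\lambda\le H$. The coefficients of $\lambda(f_H)=\sum_t\lambda(e_t)\zeta_t$ are predictable, so $\mathbb E[\cosh(\theta\lambda(f_H))e^{-\theta^2V_\lambda/2}]=1$. Therefore
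$$\mathbb E\big[(\cosh(\theta\lambda(f_H))-1)e^{-\theta^2V_\lambda/2}\big]=\mathbb E\big[1-e^{-\theta^2V_\lambda/2}\big]\le\tfrac{\theta^2}2\mathbb EV_\lambda .$$
Markov's inequality yields
$$\mathbb P(|\lambda(f_H)|>\theta)\le\frac{\theta^2e^{\theta^2/2}}{2(\cosh\theta^2-1)}\,\mathbb EV_\lambda\le3e^{-\theta^2/4}\,\mathbb EV_\lambda .$$
Summing over $\lambda$ proves the claim. ∎

Lemma 5.3: For every dataset and every $\sigma>0$, there is a Bessel family $\mathcal B$ such that
$$|f(\mathbf z)|\le C\bar\sigma_n(\mathbf z)\|f\|_{\mathcal B}\qquad\forall f\in\mathcal H_n,\ \mathbf z\in\mathbb R^d.$$

Proof: Let $m=\lfloor\alpha\rfloor$, and let $\|\cdot\|_\alpha$ be the norm of the Hölder space $C^{m,\alpha-m}(\mathbb R^d)$. We use the following characterization [15]. Expand $f$ in a sufficiently regular orthonormal wavelet basis, with the scaling functions at level $0$, and multiply the coefficients at level $j\ge0$ by $2^{js}$. The $\ell^2$ norm of the resulting sequence is equivalent to $\|f\|_{W^s}$. Since $\alpha$ is not an integer, its $\ell^\infty$ norm is equivalent to $\|f\|_\alpha$.

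*Step 1: Localization.* Let $J_{\mathbf z}f$ be the Taylor polynomial of degree $m$ at $\mathbf z$, and let $q$ be the dimension of the space of such polynomials. On this space define the Euclidean norms
$$\|P\|_{\mathbf z}=\min\{\|F\|_n:J_{\mathbf z}F=P\},\qquad |P|_{\mathbf z,\ell}^2=\sum_{|\beta|\le m}\ell^{2(|\beta|-\alpha)}|\partial^\beta P(\mathbf z)|^2 .$$
The second norm decreases in $\ell$. For the open ball $B=B(\mathbf z,\ell)$ with $\ell\le1$, put
$$E_B(f)^2=|f|_{s,B}^2+\sigma^{-2}\sum_{\bar{\mathbf z}_i\in B}f(\bar{\mathbf z}_i)^2,$$
where $|\cdot|_{s,B}$ is the Sobolev–Slobodeckij seminorm of order $s$. For disjoint balls, $\sum_BE_B(f)^2\le C\|f\|_n^2$.

Fix a smooth $\chi$ with $0\le\chi\le1$, compactly supported in the unit ball $B_1$ and equal to $1$ near $0$. We have the standard estimates
$$\|\chi F\|_{W^s}\le C\big(|F|_{s,B_1}+\sup_{B_1}|F|\big),\qquad\|F(\cdot/\ell)\|_{W^s}\le\ell^{-\alpha}\|F\|_{W^s}.\tag{4}$$
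With $\chi_B=\chi((\cdot-\mathbf z)/\ell)$, they give $\|\chi_Bf\|_n\le C(E_B(f)+\ell^{-\alpha}\sup_B|f|)$. Taylor's theorem bounds $\ell^{-\alpha}\sup_B|f|$ by $C(\|f\|_\alpha+|J_{\mathbf z}f|_{\mathbf z,\ell})$. Since $J_{\mathbf z}(\chi_Bf)=J_{\mathbf z}f$, there is $C_0\ge1$ such that
$$\|J_{\mathbf z}f\|_{\mathbf z}\le C_0\big(E_B(f)+\|f\|_\alpha+|J_{\mathbf z}f|_{\mathbf z,\ell}\big).\tag{5}$$
We enlarge $C_0$ so that also $E_B(f)+\|f\|_\alpha\le C_0\|f\|_n$, and set $a=1/(4C_0^2)$.

*Step 2: Critical scales.* Let $\varsigma_1(\mathbf z,\ell)\ge\dots\ge\varsigma_q(\mathbf z,\ell)$ be the singular values of the identity map from $\|\cdot\|_{\mathbf z}$ to $|\cdot|_{\mathbf z,\ell}$. They are continuous in $\ell$. They tend to infinity as $\ell\to0$, uniformly in $\mathbf z$, because
$$\|P\|_{\mathbf z}\le\|\chi(\cdot-\mathbf z)P\|_n\le C'\ell^{\alpha-m}|P|_{\mathbf z,\ell}.$$
Here $C'$ depends on $n$ and $\sigma$, but it enters no later estimate.

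Put $\ell_0(\mathbf z)=1$. For $j=1,\dots,q$, let $\ell_j(\mathbf z)$ be the largest $\ell\le\ell_{j-1}(\mathbf z)$ with $\varsigma_j(\mathbf z,\ell)\ge a^j$. Then $\inf_{\mathbf z}\ell_j(\mathbf z)>0$. Call $\mathbf z$ *$j$-active* if $\ell_j(\mathbf z)<\ell_{j-1}(\mathbf z)$. In that case $\varsigma_j(\mathbf z,\ell_j)=a^j$.

We claim that if $\mathbf z$ is $j$-active and $B=B(\mathbf z,\ell_j)$, then the last term of (5) can be measured at the coarser scale:
$$\|J_{\mathbf z}f\|_{\mathbf z}\le C\big(E_B(f)+\|f\|_\alpha+|J_{\mathbf z}f|_{\mathbf z,\ell_{j-1}}\big).\tag{6}$$
Indeed, there is a subspace of dimension $j-1$ on which $|P|_{\mathbf z,\ell_{j-1}}\ge a^{j-1}\|P\|_{\mathbf z}$. There is also a subspace of dimension $q-j+1$ on which $|P|_{\mathbf z,\ell_{j-1}}\le|P|_{\mathbf z,\ell_j}\le a^j\|P\|_{\mathbf z}$. They intersect only in $0$, so we can decompose $J_{\mathbf z}f=P_1+P_2$ accordingly. The triangle inequality gives
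$$\|P_1\|_{\mathbf z}\le a^{1-j}|J_{\mathbf z}f|_{\mathbf z,\ell_{j-1}}+a\|P_2\|_{\mathbf z}.$$
Let $F$ attain the minimum defining $\|P_1\|_{\mathbf z}$. Applying (5) to $f-F$ gives
$$\|P_2\|_{\mathbf z}\le C_0\big(E_B(f)+\|f\|_\alpha\big)+C_0^2\|P_1\|_{\mathbf z}+C_0a^j\|P_2\|_{\mathbf z}.$$
Since $C_0^2a+C_0a^j\le1/2$, these two inequalities imply (6).

*Step 3: The family.* By the Hahn–Banach theorem, a linear functional dominated by a sum of two seminorms is a sum of two functionals, each dominated by one of them. Apply this to (6) and to the $q$ coordinates of $J_{\mathbf z}f$ in a $\|\cdot\|_{\mathbf z}$-orthonormal basis. We obtain functionals $\lambda_{B,1},\dots,\lambda_{B,q}$ with $|\lambda_{B,i}|\le E_B$ and
$$\|J_{\mathbf z}f\|_{\mathbf z}\le C\big(\max_i|\lambda_{B,i}(f)|+\|f\|_\alpha+|J_{\mathbf z}f|_{\mathbf z,\ell_{j-1}}\big).\tag{7}$$

For each $j$, sort the balls $B(\mathbf z,\ell_j(\mathbf z))$ of the $j$-active points into dyadic classes by radius. There are finitely many classes. Going from the smallest radii to the largest, select in each class a maximal collection of balls disjoint from each other and from those already selected for this $j$. Every ball then meets a selected ball of at most twice its radius. Thus every $j$-active $\mathbf z$ is within $3\ell_j(\mathbf z)$ of a selected center.

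Let $\mathcal B$ consist of the weighted wavelet coefficients and of the $\lambda_{B,i}$ for all selected balls and all $j\le q$. By disjointness, $\mathcal B$ is Bessel after division by a constant. Also $\|f\|_\alpha\le C\|f\|_{\mathcal B}\le C\|f\|_n$.

*Step 4: Induction.* Fix $f$. We show for $j=0,\dots,q$ that every $\mathbf z$ admits $F\in\mathcal H_n$ with
$$\|F\|_n+|J_{\mathbf z}(f-F)|_{\mathbf z,\ell_j(\mathbf z)}\le C\|f\|_{\mathcal B}.\tag{8}$$
For $j=0$ take $F=0$. If $j\ge1$ and $\mathbf z$ is not $j$-active, use the previous $F$.

Otherwise, let $\mathbf z'$ be a center selected for $j$ within $3\ell_j(\mathbf z)$ of $\mathbf z$, and let $F'$ satisfy (8) at $\mathbf z'$ for $j-1$. Applying (7) at $\mathbf z'$ to $f-F'$ gives $\|J_{\mathbf z'}(f-F')\|_{\mathbf z'}\le C\|f\|_{\mathcal B}$. Hence some $F$ satisfies $J_{\mathbf z'}F=J_{\mathbf z'}f$ and $\|F\|_n\le C\|f\|_{\mathcal B}$. Taylor's theorem at $\mathbf z'$ now yields
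$$|J_{\mathbf z}(f-F)|_{\mathbf z,\ell_j(\mathbf z)}\le C\|f-F\|_\alpha\le C\|f\|_{\mathcal B}.$$
This proves (8). The constant grows only $q$ times.

Finally, $\varsigma_q(\mathbf z,\ell_q)\ge a^q$, so (8) with $j=q$ gives $\|J_{\mathbf z}f\|_{\mathbf z}\le C\|f\|_{\mathcal B}$. The lemma follows from $|f(\mathbf z)|\le\bar\sigma_n(\mathbf z)\|J_{\mathbf z}f\|_{\mathbf z}$. ∎

Proof of Theorem 5.1: Lemmas 3.1 and 5.3 give $M_H\le C\sqrt S\,\|f_H\|_{\mathcal B}$. By Lemma 5.2,
$$\mathbb P(M_H>b\mid S)\le\min\{1,\ 3He^{-b^2/(CS)}\}.$$
Integration in $b$, together with $\mathbb ES=1$, gives the moment bound. The tail bound follows from $\mathbb Ee^{-t\chi^2_{\nu+n}}=(1+2t)^{-(\nu+n)/2}$. ∎

## VI. Lower Bounds

Both constructions specify only the sites, and they work for any observed values $\mathbf y$. Constants may now also depend on $\sigma$.

### A. Matérn Kernels of Integer Smoothness

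When $\alpha=m$ is an integer, the $m$th difference quotient receives a comparable contribution from every scale. Data on $m$ parallel lines expose this quotient, and a loop can collect a gain at each scale.

Theorem 6.1: Let $\alpha=m\in\mathbb N$ and $d\ge2$. For every integer $L\ge1$, there are a dataset of size at most $e^{CL}$ and a loop of horizon $H\le CL$ with $\mathbb EM_H\ge c\sqrt L$.

Proof: The restriction of the kernel to a plane is Matérn with the same $\alpha$, so we take $d=2$. Write points as $(x,y)$ and call $y$ the height. For a small $\eta>0$, put
$$Y(x)=\eta^{-m}\sum_{j=0}^m(-1)^{m-j}\binom mjG(x,(j+1)\eta).$$
The Fourier symbol of this functional is $e^{i\omega_1x}\varphi_\eta(\omega_2)$, where
$$\varphi_\eta(t)=e^{i\eta t}\Big(\frac{e^{i\eta t}-1}{\eta}\Big)^m,\qquad|\varphi_\eta(t)|\le\min\{|t|,2/\eta\}^m.$$
The spectral density is at most $C(1+\|\omega\|_2)^{-2m-2}$. Hence $\operatorname{Var}Y(x)\le C\log(1/\eta)$.

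*The data.* Let $N=\lceil\eta^{-2m}\rceil$. On each of the lines $y=\eta,\dots,m\eta$, take $N$ equally spaced sites and repeat each $N$ times. At a site, $\bar\sigma_n\le\sigma/\sqrt N$. An increment over a distance at most $1/N$ has prior variance at most $C/N$. So $\bar\sigma_n\le C\eta^m$ on these lines within $D$. The definition of $Y$ then gives $\bar\sigma_n\le C\eta^m\sqrt{\log(1/\eta)}$ at height $(m+1)\eta$. Therefore
$$\max_{1\le j\le m+1}|X(x,j\eta)|\ge\frac{c\,|Y(x)|}{\sqrt{\log(1/\eta)}}\qquad\forall x\in[0,1].\tag{9}$$

For $I=[x_0,x_0+\ell]\subset[0,1]$, let $A(I)$ be the average of $Y$ over $I$. Let $\Delta(I)=A(I^+)-A(I^-)$, where $I^\pm$ are the right and left halves. We need two facts.

*Fact 1: There is $c_0>0$ such that, if $(m+1)\eta\le\ell/2$, then $\Delta(I)$ has conditional variance at least $c_0$ given any finitely many values of $G$ at heights at least $\ell$.*

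Let $\rho$ be smooth, supported in $(1/2,1)$, and of average $1$ there. Let $\chi$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[-1/2,1/2]$. The function
$$\psi(x,y)=\rho\Big(\frac{x-x_0}\ell\Big)\chi\Big(\frac y\ell\Big)\prod_{j=1}^m(y-j\eta)$$
vanishes at all sites and at all heights at least $\ell$. It is $\ell^m$ times a rescaled function of bounded $W^{m+1}$ norm, so $\|\psi\|_n\le C$ by the scaling inequality in (4), which holds for every $\alpha$. The functional $\Delta(I)$ takes the value $m!$ at $\psi$. The fact follows from (2).

*Fact 2: There are $0<\kappa\le1/(2m+2)$ and a finite set $Q\subset[0,1]\times[\kappa,1]$ such that, if $\eta\le\kappa\ell$, then $\Delta(I)$ has conditional variance at most $c_0/2$ given $G$ on $(x_0,0)+\ell Q$.*

Prior variances are bounded by a constant times the squared norm of the symbol in $L^2(\|\omega\|_2^{-2m-2}d\omega)$. This norm is invariant under $F\mapsto\ell^{-m}F(\ell\,\cdot)$, and $\varphi_\eta(t)=\ell^{-m}\varphi_{\eta/\ell}(\ell t)$. It therefore suffices to take $I=[0,1]$ and approximate $\Delta(I)$ in this norm by one combination of point values, uniformly over small $\eta$.

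The symbol of $\Delta(I)$ is $w(\omega_1)\varphi_\eta(\omega_2)$, where $|w(t)|\le C\min\{|t|,|t|^{-1}\}$. Since
$$\int_{\mathbb R^2}\frac{|w(\omega_1)|^2}{\|\omega\|_2^{2}}\,d\omega=\pi\int_{\mathbb R}\frac{|w(t)|^2}{|t|}\,dt<\infty,$$
these symbols converge in norm as $\eta\to0$, by dominated convergence. For small $\kappa$, all symbols with $\eta\le\kappa$ are thus as close as we wish to the one with $\eta=\kappa$. In the latter, replace the two averages by Riemann sums. The resulting symbols converge pointwise and are dominated by $C\min\{\|\omega\|_2,1\}\min\{\|\omega\|_2,2/\kappa\}^m$, which has finite norm. A sufficiently fine Riemann sum provides $Q$.

*The loop.* Fix an integer $R\ge1/\kappa$, and set $\eta=(2R)^{-L}$ and $I_0=[0,1]$. At stage $j=0,\dots,L-1$, the interval $I_j$ has length $\ell_j=(2R)^{-j}$. The loop visits the corresponding copy of $Q$ and keeps the half of $I_j$ with the larger conditional mean of $A$. It cuts this half into $R$ equal parts and picks $I_{j+1}$ uniformly among them. Conditional means are linear in the observed values of $G$, so the comparison can be made without knowing $S$, and the path is independent of $S$.

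Points visited before stage $j$ have height at least $\kappa\ell_{j-1}\ge\ell_j$, and $\eta\le\kappa\ell_j$. Both facts therefore apply. Given the past, the updated conditional mean $\widehat\Delta_j$ of $\Delta(I_j)$ is normal with variance at least $c_0/2$. Since $A(I^\pm)=A(I)\pm\Delta(I)/2$,
$$\mathbb EA(I_{j+1})=\mathbb EA(I_j)+\tfrac12\mathbb E|\widehat\Delta_j|\ge\mathbb EA(I_j)+\tfrac12\sqrt{c_0/\pi}.$$
Finally, the loop draws $x$ uniformly from $I_L$ and visits the $m+1$ points in (9). Then $\mathbb EY(x)\ge cL$, while $\log(1/\eta)\le CL$. Hence $\mathbb EM_H\ge c\sqrt L$. The horizon is $|Q|L+m+1$, and $n=mN^2\le e^{CL}$. ∎

### B. The Squared Exponential Kernel

For this kernel, the bound (3) is attained up to one degree of freedom.

Theorem 6.2: Let $k$ be the SE kernel and $d\ge1$. For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for every $H\ge2$, some dataset with $1/\varepsilon\le n\le\exp(\exp(C_\varepsilon H))$ and some loop satisfy
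$$\mathbb E\,(R_{H-1}-|T_H|)_+\le\varepsilon\sqrt H .$$

Proof: We prove the bound with $8\varepsilon$ in place of $\varepsilon$, which suffices. All points lie on a line through the center of $D$, with coordinate $x$ measured from the center in units of $l$. Put $L=H-1$. Choose a finite alphabet $\mathcal A\subset\mathbb R\setminus\{0\}$ such that
$$\mathbb E\operatorname{dist}(\sqrt S\zeta_1,\mathcal A)^2\le\varepsilon^2\quad\text{whenever }\nu+n\ge5.\tag{10}$$
This is possible because the fourth moments are uniformly bounded. Constants below may depend on $\mathcal A$.

*The tree.* For a small $r>0$ and a word $w=(c_1,\dots,c_j)$ over $\mathcal A$, with $0\le j\le L$, put
$$x_w=\sum_{i\le j}r^i/c_i\in[-1,1],\qquad a_w=r^{j+1}.$$
Words of length $L$ are *leaves*. The other words are *nodes*, and their number $p$ satisfies $L\le p\le e^{CL}$. If two words first differ at position $i$, possibly because one has ended, their points are at least $cr^i$ apart.

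For a leaf $\mathbf c$, let $\mathbf v_{\mathbf c}\in\mathbb R^p$ have entries $a_w/(x_{\mathbf c}-x_w)$. Let $\mathbf v^0_{\mathbf c}$ have entry $c_{j+1}$ at the prefix of $\mathbf c$ of length $j$, and zero elsewhere. At a prefix, the two entries differ by at most $Cr$. A node of length $j$ that first differs from $\mathbf c$ at position $i\le j$ has an entry of size at most $Cr^{j+1-i}$, and there are at most $|\mathcal A|^{j+1-i}$ such nodes. For small $r$, summing the squares gives
$$\|\mathbf v_{\mathbf c}-\mathbf v_{\mathbf c}^0\|_2\le Cr\sqrt L\le Cr\|\mathbf v_{\mathbf c}^0\|_2.\tag{11}$$

*The data.* Let $\Omega(x)=\prod_w(x-x_w)$, the product being over nodes. For a small $\ell>0$, put $\tau_w=\ell^{p-1/2}a_w\Omega'(x_w)$. Observe the site $\ell x_w$ exactly $n_w=\lceil\sigma^2/\tau_w^2\rceil$ times, and let $\xi_w=G(\ell x_w)/\tau_w$. Lagrange interpolation with remainder gives
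$$G(\ell x_{\mathbf c})=\ell^{p-1/2}\Omega(x_{\mathbf c})\big(\langle\mathbf v_{\mathbf c},\boldsymbol\xi\rangle+\sqrt\ell\,\rho_{\mathbf c}\big),\tag{12}$$
where $\rho_{\mathbf c}$ is a divided difference of $G$ of order $p$. It is an average of $G^{(p)}/p!$, so its variance is at most $(2p-1)!!/(p!)^2\le1$.

Let $\mathbf K_0$ be the prior Gram matrix of the $p$ distinct sites, and let $\mathbf T=\operatorname{diag}(\tau_w)$. Then
$$\operatorname{Cov}(\boldsymbol\xi)^{-1}=\mathbf T\mathbf K_0^{-1}\mathbf T+\operatorname{diag}(n_w\tau_w^2/\sigma^2).$$
The entries of the diagonal matrix lie in $[1,1+4^p\ell/\sigma^2]$. For a unit vector $\mathbf b$, the number $\mathbf b^T\mathbf T\mathbf K_0^{-1}\mathbf T\mathbf b$ is the least value of $\|f\|_k^2$ subject to $f(\ell x_w)=\tau_wb_w$. One such interpolant is $e^{-x^2/2}P(x)$, with
$$P(x)=\ell^{p-1/2}\sum_we^{\ell^2x_w^2/2}\,a_wb_w\,\frac{\Omega(x/\ell)}{x/\ell-x_w}=\sum_{j<p}P_jx^j .$$
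Here $|P_j|\le2^{p+1}\sqrt{p\ell}$, and the squared norm of the interpolant is $\sum_jj!P_j^2$. It follows that
$$(1-\theta)\mathbb I_p\preceq\operatorname{Cov}(\boldsymbol\xi)\preceq\mathbb I_p,\qquad\theta=(Cp)^p\ell.\tag{13}$$
Take $\ell=(C_1p)^{-2p}$, with $C_1=C_1(r,\varepsilon)$ so large that all points lie in $D$ and $\ell\le\theta\le\min\{r^2,\varepsilon^2/L\}$. Then $n\ge1/\theta\ge\max\{3,1/\varepsilon\}$.

Put $U_{\mathbf c}=\langle\mathbf v^0_{\mathbf c},\boldsymbol\xi\rangle/\|\mathbf v^0_{\mathbf c}\|_2$. By (11)–(13), the centered normal variable $\operatorname{sign}(\Omega(x_{\mathbf c}))X(\ell x_{\mathbf c})-U_{\mathbf c}$ has standard deviation at most $Cr$. There are $|\mathcal A|^L$ leaves, so we can fix $r$, independently of $L$, such that
$$\mathbb E\max_{\mathbf c}\big(U_{\mathbf c}-|X(\ell x_{\mathbf c})|\big)_+\le Cr\sqrt L\le\varepsilon\sqrt L.\tag{14}$$
Since $|\tau_w|\ge\ell^pr^L(cr^L)^p$, we also have $\log n\le C_\varepsilon p^3\le e^{C_\varepsilon H}$.

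*The loop.* Start with the empty word. At the node $w$, visit $\ell x_w$, which reveals $\sqrt S\xi_w$, and append the letter of $\mathcal A$ nearest to this value. After $L$ steps the word is a leaf $\mathbf c$. Visit $\ell x_{\mathbf c}$ at step $H$. If $\mathbf o\in\mathbb R^L$ lists the revealed values, then
$$\sqrt S\,U_{\mathbf c}=\langle\mathbf c,\mathbf o\rangle/\|\mathbf c\|_2\ge\|\mathbf o\|_2-2\|\mathbf o-\mathbf c\|_2.\tag{15}$$

Let $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_L)$ be as in Lemma 3.1, with each $\zeta_t$ multiplied by the sign of the corresponding $\tau_w$. These signs are predictable, so they change neither the law of $(S,\boldsymbol\zeta)$ nor $R_L$. We have $o_t=\sqrt S\sum_{j\le t}\gamma_{tj}\zeta_j$, where (13) gives $\sum_j\gamma_{tj}^2\le1$ and $\gamma_{tt}\ge\sqrt{1-\theta}$. Thus $\|\mathbf o-\sqrt S\boldsymbol\zeta\|_2\le\sqrt{2\theta L}\,R_L$, and the right side has expectation at most $\sqrt2\,\varepsilon\sqrt L$. By (10),
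$$\mathbb E\|\mathbf o-\mathbf c\|_2=\mathbb E\operatorname{dist}(\mathbf o,\mathcal A^L)\le(1+\sqrt2)\varepsilon\sqrt L .$$
Combining these two estimates with (14) and (15) gives $\mathbb E(R_L-|T_H|)_+\le(3+3\sqrt2)\varepsilon\sqrt L\le8\varepsilon\sqrt H$. ∎

As $\varepsilon\to0$ with $H$ fixed, $S\to1$ in probability. A multiplier that is valid at level $\delta$ for all SE datasets is therefore at least the $(1-\delta)$-quantile of $\chi_{H-1}$. For example, take the multiplier $2$ and six steps, as in the simulations of [2]. On a suitable dataset, the last interval alone fails with probability above $0.54$, since $\mathbb P(\chi_5^2>4)\approx0.549$. Its nominal failure probability is about $0.05$.

### C. Proof of Theorem 4.1

By [5, Theorem 3.2] and symmetry, for fixed $d$, $k$ and $\sigma$, and uniformly over at most $n$ sites in $D$, the quantity $\mathbb E\sup_DX^2$ is at most $C\log n$ for Matérn kernels and at most $C\log\log n$ for the SE kernel. Together with (3) and Theorem 5.1, this bounds $\mathbb EM_H^2$ by a constant times the stated minimum in all three cases.

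For the lower bounds we may assume that $H$ and $n$ exceed a large constant, because $\mathbb E|T_1|\ge c$. A loop can always be prolonged without decreasing its maximum. The second case follows from Theorem 6.1 with $L=\lfloor c\min\{H,\log n\}\rfloor$. The third follows from Theorem 6.2 with a small fixed $\varepsilon$ and horizon $\min\{H,\lfloor c\log\log n\rfloor\}$.

For the first case we use replicated sites, as in [5]. Take $N$ sites $\mathbf z_1,\dots,\mathbf z_N$ on an edge of $D$ with spacing $1/N$, and repeat each $R=\lceil N^{2\alpha}\rceil$ times. Then $\bar\sigma_n(\mathbf z_j)\le\sigma/\sqrt R$. With $\chi$ as in (4), the function $R^{-1/2}\chi(N(\cdot-\mathbf z_j))$ has bounded $\mathcal H_n$ norm and vanishes at the other sites. By (2), $\operatorname{Var}(X(\mathbf z_i)-X(\mathbf z_j))\ge c$ for $i\ne j$. Sudakov's inequality shows that visiting these sites gives $\mathbb EM_H\ge c\sqrt{\log N}$. We take $N=\min\{H,\lfloor(n/2)^{1/(2\alpha+1)}\rfloor\}$.

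The upper bounds control second moments and the lower bounds control first moments. The statement about $b$ thus follows from the Chebyshev and Paley–Zygmund inequalities. ∎

## VII. Uncertainty Propagation

We now return to vector-valued dynamics.

Proposition 7.1: Let the $n_x$ components of $\mathbf g$ have independent TPR posteriors. Suppose that, for each component, $\mathbb P(M_H>b)\le\delta$ for every loop. Under any causal controller, with probability at least $1-n_x\delta$,
$$|x_{t+1,i}-h_i(\mathbf x_t,\mathbf u_t)-\mu_{n,i}(\mathbf z_t)|\le b\,\sigma_{n,i}(\mathbf z_t)\qquad\forall t\le H,\ i\le n_x .$$

Proof: For component $i$, include the other components in the seed. The trajectory is then a loop for $g_i$. A union bound over $i$ completes the proof. ∎

Any tube that is robust to disturbances of this size therefore contains the trajectory with the same probability. In the tubes of [2], the term $\sqrt[3]{\beta_n}\,\sigma_n+\gamma_n(\tau)$ can be replaced by $b\sigma_n$, where $H$ is the number of executed steps. A valid $b$ is given by the $(1-\delta)$-quantile of $R_H$ for every kernel, and by Theorem 5.1 for non-integer Matérn kernels. Conversely, for the plant $x_{t+1}=g(\mathbf u_t)$, some one-step interval fails exactly when $M_H>b$. No guarantee that covers all datasets and controllers can thus improve on the orders of Theorem 4.1.

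## VIII. Conclusion

We determined how far uniform error bounds for TPR and GPR can be improved when only a trajectory has to be covered. Non-integer Matérn kernels admit a multiplier of order $\sqrt{\log H}$ on every dataset. The SE kernel, and integer Matérn kernels with $d\ge2$, can require order $\sqrt H$ until the uniform bound takes over.

The lower bounds use specially chosen sites and controllers with exact measurements, so they do not describe typical data. The constant in Theorem 5.1 is not computed. The case of integer smoothness with $d=1$ remains open.
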